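# Optimal oracle complexity of projection-free methods for stochastically constrained convex minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider smooth stochastic convex minimization under almost sure linear inclusion constraints, over a compact set accessed through a linear minimization oracle (lmo). Vladarean, Alacaoglu, Hsieh and Cevher (2020) find an $\epsilon$-solution with $O(\epsilon^{-2})$ lmo calls and $O(\epsilon^{-4})$ samples. Under their assumptions, we give a method that uses $O(\epsilon^{-2})$ samples and $O(\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\})$ expected lmo calls, where $m$ is the number of rows of one sampled constraint. For fixed $m$, both exponents are halved. The bounds have no logarithmic factors and depend on neither the dimension nor the total number of constraints. We prove that both are optimal. For finite sums of $n$ terms, the same lmo bound holds with $O(n\log(1/\epsilon)+\sqrt n/\epsilon)$ expected component evaluations. The method runs accelerated stochastic gradient steps on a convex penalty built from inscribed ellipsoids, and a single Lyapunov function controls both the error and the number of lmo calls.

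## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathcal X}\ f(x):=\mathbb E[f(x,\xi)]\qquad\text{subject to}\qquad A(\xi)x\in b(\xi)\ \text{ almost surely}.\tag{1}
$$

Here each $f(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex and smooth, $\mathcal X\subset\mathbb R^d$ is compact and convex, and $A(\xi)\in\mathbb R^{m\times d}$. Each $b(\xi)\subset\mathbb R^m$ is a closed convex set with an easy projection.

The motivating instances are semidefinite programs with very many linear constraints, such as the relaxations of $k$-means and of sparsest cut. There one samples the constraints to avoid full passes, and one minimizes linear functions over $\mathcal X$ to avoid projections. A sample may be a single triangle inequality, in which case $m=1$ however many constraints the program has.

Vladarean et al. (2020) introduced projection-free methods for (1). Their strongest result (Theorem 4.2 and Corollary 4.2, on H-SPIDER-FW) gives an $\epsilon$-solution after $O(\epsilon^{-2})$ lmo calls and $O(\epsilon^{-4})$ stochastic first-order oracle (sfo) calls. To our knowledge, no later dimension-free result for general $\mathcal X$ lowers the lmo count below $\epsilon^{-2}$. Without the almost sure constraints, $O(\epsilon^{-1})$ lmo calls and $O(\epsilon^{-2})$ sfo calls suffice (Lan and Zhou, 2016). This raises a question:

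> *Must almost sure linear constraints increase the number of calls to either oracle?*

We show that, for fixed $m$, they need not. Our method, Inscribed Ellipsoid Sliding (IES), has the following complexities. Its lmo and incremental first-order oracle (ifo) counts are expectations.

| | lmo | sfo | ifo (finite sums) |
|---|---|---|---|
| H-SPIDER-FW | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $n\log\frac1\epsilon+\epsilon^{-4}$ |
| IES (Corollary 4.1) | $\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\}$ | $\epsilon^{-2}$ | $n\log\frac1\epsilon+\sqrt n\,\epsilon^{-1}$ |
| Lower bound (Theorem 4.2) | $\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\}$ | $\epsilon^{-2}$ | |

One algorithm therefore attains the optimal lmo and sfo complexities of (1) simultaneously, as functions of $\epsilon$ and $m$. These are results about oracle calls. Between calls, IES solves explicit convex programs over stored lmo answers, as fully corrective methods do.

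## 2 Related Work

**Proximal Methods for Almost Sure Constraints.** When projection onto $\mathcal X$ is available, $O(\epsilon^{-2})$ samples suffice up to logarithmic factors for (1) and related templates (Patrascu and Necoara, 2017; Fercoq et al., 2019). We use the quadratic penalty of Fercoq et al., and their way of converting a penalized gap into objective and feasibility bounds.

**Conditional Gradient Methods for Constrained Optimization.** For deterministic constraints, Yurtsever et al. (2018) and Lan et al. (2021) use $O(\epsilon^{-2})$ lmo calls. For (1), Akhtar and Rajawat (2021) obtain $O(\epsilon^{-4})$ calls to both oracles with a fixed batch size. Dresdner et al. (2022) obtain $O(\epsilon^{-2})$ one-sample iterations for finite sums, with constants that depend on the number of terms.

For nonsmooth Lipschitz problems, $O(\epsilon^{-2})$ calls to both oracles suffice (Thekumparampil et al., 2020; Asgari and Neely, 2023; Giang-Tran and Shafiee, 2026). That lmo count is optimal for the nonsmooth class (Lan, 2013), so a generic reduction to this class cannot give our bound. From these works we take the idea of letting the iterates leave $\mathcal X$ while a quadratic term ties them to it.

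**Cutting Planes and Spectral Decay.** Cutting-plane methods can choose the directions given to the lmo. Recently, Halbey et al. (2027) obtained lmo counts that are logarithmic in $1/\epsilon$ and polynomial in $d$, using exact first-order information and reusing old lmo answers.

Our Lemma 4.1 is a regularized analogue of the volume reduction in the method of inscribed ellipsoids (Tarasov et al., 1988). The convex program behind it has the form of a Gaussian margin machine (Crammer et al., 2009). The fact that spectral decay permits sparser convex combinations than random sampling gives is known from kernel quadrature (Hayakawa et al., 2022).

**Acceleration and Variance Reduction.** Our outer iteration follows accelerated stochastic approximation (Lan, 2012). Reusing one gradient over several lmo calls is the sliding principle of Lan and Zhou (2016). For finite sums we use the anchor point of Katyusha (Allen-Zhu, 2017), refreshed at random as in Kovalev et al. (2020). Our contribution is a penalty and a sliding step that let these iterations share one potential with a cutting-plane argument.

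## 3 Preliminaries

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $\|x\|_M^2=\langle x,Mx\rangle$. The optimal value of (1) is $f^*$, and

$$
\phi(x):=\big(\mathbb E_\xi\operatorname{dist}(A(\xi)x,b(\xi))^2\big)^{1/2},\qquad \Sigma:=\mathbb E[A(\xi)^\top A(\xi)].
$$

**Smoothing.** For a fixed $\beta>0$, let

$$
F(x,\xi):=f(x,\xi)+\frac1{2\beta}\operatorname{dist}(A(\xi)x,b(\xi))^2,\qquad F(x):=\mathbb E F(x,\xi).
$$

Let $x_\beta$ minimize $F$ over $\mathcal X$, and put

$$
\Delta(x):=F(x)-F(x_\beta),\qquad V(x,y):=F(x)-F(y)-\langle\nabla F(y),x-y\rangle .
$$

Since $F(x_\beta)\le f^*$, the quantity $\Delta(x)$ is an upper bound on the smoothed gap $F(x)-f^*$ studied by Vladarean et al.

**Optimality Conditions.** As in their Corollary 4.2, a random point $x\in\mathcal X$ is an *$\epsilon$-solution* if

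$$
\mathbb E|f(x)-f^*|\le\epsilon\qquad\text{and}\qquad \big(\mathbb E\,\phi(x)^2\big)^{1/2}\le\epsilon .
$$

**Oracles.**

- An **sfo** call at $x$ draws a fresh $\xi$. It provides $\nabla f(x,\xi)$, the matrix $A(\xi)$, and the projection of $A(\xi)x$ onto $b(\xi)$.
- In the finite-sum setting, $\xi$ is uniform on $[n]$. An **ifo** call provides the same data for a chosen index.
- An **lmo** call returns a point $\operatorname{lmo}(g)\in\arg\min_{x\in\mathcal X}\langle g,x\rangle$.

## 4 Algorithms & Convergence

### 4.1 Challenges and High-Level Ideas

An $\epsilon$-solution calls for $\beta\asymp\epsilon$. The smoothness constant of $F$ is then of order $1/\epsilon$, and conditional gradient steps need $\epsilon^{-2}$ lmo calls. However, the large curvature is bounded by $\Sigma/\beta$, and $\operatorname{tr}\Sigma\le m\sup_\xi\|A(\xi)\|^2$. Only a limited number of directions can therefore be strongly curved, which suggests a cutting-plane method.

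The difficulty is that stochastic gradient steps keep moving the point that must be compared with $\mathcal X$. Starting a new cutting-plane search at every step would lose the gain. We proceed as follows.

- We replace $\mathcal X$ by a convex penalty $\Psi_C$, built from the set $C$ of past lmo answers. Every $\Psi_C$ obeys a lower bound whose error depends on $\operatorname{tr}\Sigma$ and not on $d$ (Lemma 4.2).
- The penalty proposes a halfspace, and one lmo call tests whether it contains $\mathcal X$. If it does not, storing the answer lowers the penalty *at the current point* by a fixed amount (Lemma 4.1).
- If it does, we move. The step is shortened when necessary so that Lemma 4.1 applies, and a shortened step also lowers the potential by a fixed amount (Lemma 4.3).

Thus the potential pays for all but one lmo call per gradient estimate. All proofs are in the appendix.

### 4.2 Technical Assumptions

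**Assumption 4.1.** Each $f(\cdot,\xi)$ is convex and $L_f$-smooth on $\mathbb R^d$.

**Assumption 4.2.** The gradients $\nabla f(x,\xi)$ are unbiased, and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma_f^2$ for $x\in\mathcal X$.

**Assumption 4.3.** The set $\mathcal X$ is compact and convex, with diameter at most $D>0$. A point $x_0\in\mathcal X$ is given.

**Assumption 4.4.** Problem (1) has a solution, and for some $\Lambda\ge0$ we have $f(x)-f^*\ge-\Lambda\phi(x)$ for all $x\in\mathcal X$.

**Assumption 4.5.** For all $\xi$, we have $\|A(\xi)\|^2\le L_A$ and $\|A(\xi)\|_F^2\le rL_A$, where $L_A>0$ and $1\le r\le m$.

These assumptions ask no more than the analysis of Vladarean et al. The choice $r=m$ is always valid. Their Slater condition is used to provide a Lagrangian saddle point $(x^*,\lambda^*)$. Such a point gives

$$
f^*\le f(x)+\mathbb E\big[\|\lambda^*(\xi)\|\operatorname{dist}(A(\xi)x,b(\xi))\big]\qquad(x\in\mathcal X),
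$$

so Assumption 4.4 holds with $\Lambda^2=\mathbb E\|\lambda^*(\xi)\|^2$. From now on, $L:=L_f+L_A/\beta$.

### 4.3 The Sliding Step

#### 4.3.1 Penalty Model

The penalty is specified by an accuracy $\eta>0$, a number $R\ge1$, a vector $g\in\mathbb R^d$ and a matrix $\hat\Sigma\succeq0$. Set

$$
\tau=\frac\eta R,\qquad \kappa=\frac{R\eta}{D^2},\qquad M=800\Big(\kappa I+\frac{\hat\Sigma}\beta\Big),\qquad h=D\|M\|^{1/2},\qquad w_0=\operatorname{lmo}(g).\tag{2}
$$

For $y\in\mathbb R^d$ and $q\in\mathbb R^{d+1}$, define

$$
a(y)=\big(M^{1/2}(y-w_0),\,h\big)\in\mathbb R^{d+1},\qquad \ell_q(y)=\langle q,a(y)\rangle-\langle g,y-w_0\rangle .
$$

The function $\ell_q$ is affine in $y$, and its gradient $\nabla\ell_q$ is affine in $q$. For a pair $\pi=(q,B)$, with $B$ symmetric positive definite of order $d+1$, let

$$
J(\pi)=\frac{\|q\|^2}2+\tau\Big(\frac{\|B\|_F^2-(d+1)}2-\log\det B\Big)\ge0,\qquad \Phi(y,\pi)=\ell_q(y)-J(\pi).
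$$

For a finite set $C$ with $w_0\in C\subset\mathcal X$, define

$$
\mathcal P(C)=\big\{\pi:\ \ell_q(w)+\sqrt\tau\,\|Ba(w)\|\le0\ \text{ for all }w\in C\big\},\qquad \Psi_C(y)=\max_{\pi\in\mathcal P(C)}\Phi(y,\pi).\tag{3}
$$

The constraints say that the ellipsoid $\{q+\sqrt\tau Bu:\|u\|\le1\}$ lies in the polyhedron $\{q':\ell_{q'}\le0\text{ on }C\}$. They hold strictly when the last coordinate of $q$ is sufficiently negative. The maximizer exists and is unique, because $J$ is strictly convex with compact sublevel sets.

By definition, $\Psi_C$ is convex, is nonpositive on $C$, and can only decrease when $C$ grows. A point $y\in\mathbb R^d$ is rounded to $\mathcal X$, without oracle calls, by

$$
x_C(y)=\arg\min_{x\in\operatorname{conv}C}\Big\{\langle g,x\rangle+\tfrac16\|x-y\|_M^2\Big\}.
$$

The following procedure replaces the projection of a point $u$ onto $\mathcal X$. Its parameters are $\theta\in(0,\frac12]$ and $\gamma>0$.

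**Algorithm 1: SLIDE$(y,u,C)$**

Set $s=1-\theta$ and $z^+=0$. While $s<1$, perform the following pass.

1. For $\alpha\in[0,1-s]$, define
$$
\pi(\alpha)=\arg\max_{\pi\in\mathcal P(C)}\Big\{s\,\Phi(y,\pi)+\alpha\Big(\Phi(u,\pi)-\frac\gamma2\|\nabla\ell_q\|^2\Big)\Big\}
$$
and $\operatorname{gap}(\alpha)=\Psi_C(y)-\Phi(y,\pi(\alpha))$.
2. If $\operatorname{gap}(1-s)\le\tau/50$, take $\alpha=1-s$. Otherwise find by bisection an $\alpha$ with $\tau/100\le\operatorname{gap}(\alpha)\le\tau/50$.
3. Let $(q,B)=\pi(\alpha)$ and $w=\operatorname{lmo}(-\nabla\ell_q)$.
4. If $\ell_q(w)>0$, add $w$ to $C$. Otherwise let $z=u-\gamma\nabla\ell_q$ and update
$$
y\leftarrow\frac{sy+\alpha z}{s+\alpha},\qquad z^+\leftarrow z^++\frac\alpha\theta z,\qquad s\leftarrow s+\alpha .
$$

Return $(y,z^+,C)$.

#### 4.3.2 Convergence Results

**Lemma 4.1 (Gain from a cut).** Suppose that $\pi=(q,B)\in\mathcal P(C)$ satisfies $\Phi(y,\pi)\ge\Psi_C(y)-\tau/50$. If $w\in\mathcal X$ and $\ell_q(w)\ge0$, then

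$$
\Psi_{C\cup\{w\}}(y)\le\Psi_C(y)-\tau/50 .
$$

**Lemma 4.2 (Rounding).** Suppose that $\operatorname{tr}\hat\Sigma\le\beta\kappa R$. For every $C$ and $y$, the point $x=x_C(y)$ satisfies

$$
\Psi_C(y)\ge\langle g,x-y\rangle+\tfrac16\|x-y\|_M^2-43\eta .
$$

**Lemma 4.3 (Sliding).** SLIDE$(y,u,C)$ stops after a finite number $N\ge1$ of lmo calls. Its output $(y^+,z^+,C^+)$ satisfies $C^+\supseteq C$ and $y^+=(1-\theta)y+\theta z^+$. Moreover, for every $x\in\mathcal X$,

$$
\Psi_{C^+}(y^+)+\frac{\tau(N-1)}{200}\le(1-\theta)\Psi_C(y)+\frac\theta\gamma\langle u-z^+,\,z^+-x\rangle .\tag{4}
$$

### 4.4 I(nscribed) E(llipsoid) S(liding)

#### 4.4.1 Gradient Estimator Model

IES works in stages, halving the accuracy parameter $\eta\in(0,LD^2]$ each time. It takes a noise parameter $\sigma\ge0$ as input. A stage uses

$$
\begin{gathered}
\nu=\frac{L_AD^2}{\beta\eta},\qquad R=\frac{L_fD^2}\eta+\min\{\sqrt{r\nu},\,\nu\},\qquad Q=\Big\lceil\frac{4LD^2}\eta+\frac{\sigma^2D^2}{\eta^2}\Big\rceil,\\
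\theta=\frac1{\big\lceil2\sqrt{LD^2/\eta}\,\big\rceil},\qquad \gamma=\frac{\theta D^2}\eta,\qquad K=\frac{48}\theta .
\end{gathered}\tag{5}
$$

It needs a reference gradient $g$ at its starting point $\bar x$, a matrix $\hat\Sigma$, and gradient estimates $d_k$ at points $v_k$. All batches below are drawn independently.

- **Finite sums.** Take $g=\nabla F(\bar x)$ and $\hat\Sigma=\Sigma$. Set $S=\lceil\sqrt n\rceil$ and $\rho=1/S$. Given an anchor $\tilde y_k$, whose full gradient is stored, let
$$
d_k=\nabla F(\tilde y_k)+\frac1S\sum_{i=1}^S\big(\nabla F(v_k,\xi_i)-\nabla F(\tilde y_k,\xi_i)\big).
$$
- **General expectations.** Let $g$ be an average of $Q$ samples of $\nabla F(\bar x,\xi)$, and let $\hat\Sigma$ be an average of $Q$ samples of $A(\xi)^\top A(\xi)$. Set $S=\lceil\theta Q\rceil$ and $\rho=0$, and let
$$
d_k=\frac1S\sum_{i=1}^S\nabla F(v_k,\xi_i).
$$

In both settings, if $\nu\le r$ we take $\hat\Sigma=0$ instead.

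**Algorithm 2: IES**

The input is $x_0$, $\beta$, $\sigma$ and $T\ge1$. Let $\eta_t=2^{1-t}LD^2$. Compute a reference gradient $g$ at $x_0$ with $\eta=\eta_1$, and set $\bar x_1=\operatorname{lmo}(g)$. For $t=1,\dots,T$:

1. Set $\eta=\eta_t$ in (5). Compute $\hat\Sigma$ and the reference gradient $g$ at $\bar x_t$, and form the penalty (2)–(3).
2. Set $y_0=\tilde y_0=z_0=\bar x_t$ and $C_0=\{\bar x_t,w_0\}$.
3. For $k=0,\dots,K-1$:
   - set $\hat y_k=(1-\rho)y_k+\rho\tilde y_k$ and $v_k=(1-\theta)\hat y_k+\theta z_k$, and compute $d_k$;
   - set $(y_{k+1},z_{k+1},C_{k+1})=\mathrm{SLIDE}(\hat y_k,\ z_k-\gamma d_k,\ C_k)$;
   - set $\tilde y_{k+1}=y_k$ with probability $\rho$, and $\tilde y_{k+1}=\tilde y_k$ otherwise.
4. Set $\bar x_{t+1}=x_{C_K}\big(\frac1K\sum_{k<K}\hat y_k\big)$.

Return $\bar x_{T+1}\in\mathcal X$.

#### 4.4.2 Convergence Results

Put $\sigma_*:=\sigma_f+2\Lambda\sqrt{L_A}$. For general expectations, let $\chi\ge1$ satisfy $\sigma_*^2\le\chi\sigma^2$. For finite sums, let $\chi=1$. We write $\mathbb E_k$ for expectation conditional on everything drawn before $d_k$.

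**Lemma 4.4 (Estimator variance).** In both settings,

$$
\theta\gamma\,\mathbb E_k\|d_k-\nabla F(v_k)\|^2\le\theta V(x_\beta,v_k)+(1-\theta)\rho V(\tilde y_k,v_k)+2\theta\chi\eta .
$$

**Theorem 4.1.** Let Assumptions 4.1–4.5 hold, and write $\eta=\eta_T$. Algorithm 2 satisfies $\mathbb E\,\Delta(\bar x_{T+1})\le300\chi\eta$ and

$$
\mathbb E\,\#(\mathrm{lmo})=\chi\cdot O\bigg(\frac{L_fD^2}\eta+\min\bigg\{\sqrt{\frac{rL_AD^2}{\beta\eta}},\ \frac{L_AD^2}{\beta\eta}\bigg\}\bigg).
$$

Furthermore:

- for finite sums, $\mathbb E\,\#(\mathrm{ifo})=O\big(nT+\sqrt{nLD^2/\eta}\big)$;
- for general expectations, $\#(\mathrm{sfo})=O\big(LD^2/\eta+\sigma^2D^2/\eta^2\big)$.

The hidden constants are absolute.

**Corollary 4.1.** Let $\epsilon>0$ and $0<\delta\le D\sqrt{L_A}$ satisfy $2\Lambda\delta\le\epsilon$. Run Algorithm 2 with $\beta=\delta^2/(4\epsilon)$, $\sigma=\sigma_*$, and the least $T$ such that $\eta_T\le\epsilon/600$. Its output $x$ satisfies

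$$
\mathbb E|f(x)-f^*|\le\epsilon,\qquad \big(\mathbb E\,\phi(x)^2\big)^{1/2}\le\delta .
$$

The oracle complexities, with absolute constants, are

$$
\begin{aligned}
\mathbb E\,\#(\mathrm{lmo})&=O\Big(\frac{L_fD^2}\epsilon+\min\Big\{\frac{\sqrt{rL_A}\,D}\delta,\ \frac{L_AD^2}{\delta^2}\Big\}\Big),\\
\#(\mathrm{sfo})&=O\Big(\frac{L_fD^2}\epsilon+\frac{\sigma_f^2D^2}{\epsilon^2}+\frac{L_AD^2}{\delta^2}\Big),\\
\mathbb E\,\#(\mathrm{ifo})&=O\Big(n\log\Big(2+\frac{L_fD^2}\epsilon+\frac{L_AD^2}{\delta^2}\Big)+\sqrt{\frac{nL_fD^2}\epsilon}+\frac{\sqrt{nL_A}\,D}\delta\Big).
\end{aligned}
$$

In particular, take $\delta=\min\{\epsilon/(1+2\Lambda),\,D\sqrt{L_A}\}$ and $r=m$. Then IES finds an $\epsilon$-solution with $O(\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\})$ expected lmo calls. It uses $O(\epsilon^{-2})$ sfo calls in the general setting, and $O(n\log(1/\epsilon)+\sqrt n/\epsilon)$ expected ifo calls for finite sums.

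### 4.5 Lower Bounds

We allow any randomized algorithm that learns about $\mathcal X$ only through $x_0$ and the lmo, and that almost surely returns a point of $\mathcal X$. Its output need not be formed as a convex combination of lmo answers.

**Theorem 4.2.** Let $m\ge1$ and $0<\epsilon\le1/3$. Suppose such an algorithm returns an $\epsilon$-solution for every instance with $m$ rows, $f\equiv0$, $\Lambda=0$, $L_A=1$ and $D=2$, in every dimension.

- On some finite-sum instance, even if all the constraints are revealed in advance,
$$
\mathbb E\,\#(\mathrm{lmo})\ge\tfrac1{24}\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\}-1 .
$$
- If the constraints are available only through the sfo, its worst-case number of sfo calls exceeds $1/(18\epsilon^2)$.

### 4.6 Discussion

**Comparison with H-SPIDER-FW.** Corollary 4.1 improves both the finite-sum and the general expectation guarantees of Vladarean et al. The sample bounds improve for every $m$. The lmo bound improves whenever $m=o(\epsilon^{-2})$, and Theorem 4.2 rules out an improvement for larger $m$. The lower bounds concern $\epsilon$ and $m$; we do not claim optimal dependence on every other constant, or optimality of the ifo bound.

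**Required Knowledge.** Unlike H-SPIDER-FW, our method uses $L_f$, $L_A$, $D$ and the target accuracy. Knowledge of $\Lambda$ and $\sigma_f$ only affects constants. With $\beta=\epsilon$, $\sigma=1$ and $\eta_T\asymp\epsilon$, Theorem 4.1 and (15) below give errors $O(\epsilon)$ at the same orders of complexity.

**The Cost of an Iteration.** IES stores the lmo answers of the current stage and the matrix $\hat\Sigma$. It also evaluates gradients outside $\mathcal X$, as Assumption 4.1 permits. Its subproblems are log-determinant programs with second-order cone constraints, and one quadratic program per stage. They require no oracle calls, and we assume they are solved exactly. They cost considerably more than a Frank–Wolfe update, and we make no claim about running time in practice.

# Appendix

## A Omitted Proofs

### A.1 Preliminaries

Let $H=L_fI+\Sigma/\beta$. We use five technical observations.

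**(a) Smoothness.** Half the squared distance to a closed convex set is convex and $1$-smooth. Hence each $F(\cdot,\xi)$ is convex and $L$-smooth, and

$$
0\le V(x,y)\le\tfrac12\|x-y\|_H^2\le\tfrac L2\|x-y\|^2 .
$$

For $x\in\mathcal X$, optimality of $x_\beta$ gives $\langle\nabla F(x_\beta),x-x_\beta\rangle\ge0$, and so $V(x,x_\beta)\le\Delta(x)$.

**(b) Cocoercivity.** If $H'\succ0$ and $H'\succeq H$, then

$$
\|\nabla F(x)-\nabla F(y)\|_{H'^{-1}}^2\le2V(x,y),\qquad \mathbb E\|\nabla F(x,\xi)-\nabla F(y,\xi)\|^2\le2LV(x,y).
$$

For the first inequality, minimize over $p$ in

$$
0\le V(x+p,y)\le V(x,y)+\langle\nabla F(x)-\nabla F(y),p\rangle+\tfrac12\|p\|_{H'}^2 .
$$

For the second, apply the same argument to $F(\cdot,\xi)$ with the matrix $LI$, and take expectations.

**(c) Change of point.** For $H'$ as in (b),

$$
V(x,x_\beta)=V(y,x_\beta)+\langle\nabla F(y)-\nabla F(x_\beta),x-y\rangle+V(x,y)\le2V(y,x_\beta)+\|x-y\|_{H'}^2 .
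$$

The inequality follows from Young's inequality, (a) and (b).

**(d) Variance.** The bound $F(x_\beta)\le f^*$ and Assumption 4.4 give $\phi(x_\beta)^2/(2\beta)\le\Lambda\phi(x_\beta)$. So the sampled penalty gradient at $x_\beta$ has second moment at most $L_A\phi(x_\beta)^2/\beta^2\le4L_A\Lambda^2$. The variance of $\nabla F(x_\beta,\xi)$ is therefore at most $\sigma_*^2$. By (b), for every $x\in\mathbb R^d$,

$$
\mathbb E\|\nabla F(x,\xi)-\nabla F(x)\|^2\le4L\min\{V(x,x_\beta),V(x_\beta,x)\}+2\sigma_*^2 .
$$

**(e) Parameters.** The choices (5) satisfy

$$
\theta\le\tfrac12,\qquad \theta\gamma L\le\tfrac14,\qquad R\ge\sqrt{LD^2/\eta}\ge1,\qquad K\le144\sqrt{LD^2/\eta},\qquad \operatorname{tr}\hat\Sigma\le\beta\kappa R .
$$

To check the bound on $R$, put $c=L_fD^2/\eta$, so that $LD^2/\eta=c+\nu\ge1$. If $\nu\le1$, then $R=c+\nu$. If $\nu>1$, then $R^2\ge(c+\sqrt\nu)^2\ge c+\nu$.

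The trace bound is trivial if $\nu\le r$. Otherwise $R^2\ge r\nu$. Since $\beta\kappa=RL_A/\nu$, we get $\beta\kappa R\ge rL_A\ge\operatorname{tr}\hat\Sigma$.

### A.2 Analysis of the Sliding Step

#### Proof of Lemma 4.1

**1. Optimality conditions.** Let $(q_*,B_*)$ attain $\Psi_C(y)$. Write $a_i=a(w_i)$ for $w_i\in C$. These vectors are nonzero, so the constraints in (3) are differentiable. By strict feasibility, there are multipliers $\mu_i\ge0$, vanishing on inactive constraints, such that

$$
\frac{a(y)-q_*}{\sqrt\tau}=\sum_i\mu_ia_i,\qquad B_*^{-1}-B_*=\frac{B_*\Omega+\Omega B_*}2,\qquad \Omega:=\sum_i\frac{\mu_i\,a_ia_i^\top}{\|B_*a_i\|}.\tag{6}
$$

As $B_*\succ0$, the second equation has the unique solution $\Omega=B_*^{-2}-I$. Put $u_i=B_*a_i/\|B_*a_i\|$ and $c_i=\mu_i\|B_*a_i\|$. Multiplying $\Omega$ by $B_*$ on both sides gives

$$
B_*^2+\sum_ic_i\,u_iu_i^\top=I.\tag{7}
$$

All sums below run over the active constraints.

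**2. Nearly optimal pairs are close to the optimum.** For any $\pi=(q,B)\in\mathcal P(C)$, define

$$
\omega=\frac{\Psi_C(y)-\Phi(y,\pi)}\tau,\qquad p=\frac{B_*^{-1}(q-q_*)}{\sqrt\tau},\qquad G=(B_*^{-1}B^2B_*^{-1})^{1/2}-I .
$$

Then $G\succ-I$ is symmetric and $B^2=B_*(I+G)^2B_*$. In particular, $\|Ba\|=\|(I+G)B_*a\|$ for every vector $a$.

For an active index $i$, feasibility of $\pi$ reads $\langle p,u_i\rangle-1+\|(I+G)u_i\|\le0$. Since $\|(I+G)u_i\|\ge1+\langle u_i,Gu_i\rangle$, we have

$$
s_i:=-\langle p,u_i\rangle-\langle u_i,Gu_i\rangle\ge0 .
$$

Let $\bar s=\sum_ic_is_i$. Expanding $\Phi$ and using (6) gives

$$
\omega=-\sum_ic_i\langle p,u_i\rangle+\tfrac12\|B_*p\|^2+\operatorname{tr}(GB_*^2)+\tfrac12\operatorname{tr}(G^2B_*^2)-\log\det(I+G).
$$

By (7), the first term equals $\bar s+\operatorname{tr}(G(I-B_*^2))$. Therefore

$$
\omega\ge\tfrac12\|B_*p\|^2+\bar s+\operatorname{tr}G-\log\det(I+G).
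$$

Now suppose $\omega\le1/50$. The function $t-\log(1+t)$ is at least $t^2/3$ on $(-1,\frac12]$ and exceeds $1/12$ for $t>\frac12$. So all eigenvalues of $G$ are at most $\frac12$, and

$$
\omega\ge\tfrac12\|B_*p\|^2+\bar s+\tfrac13\|G\|_F^2.\tag{8}
$$

Next, (7) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\|p\|^2&=\|B_*p\|^2-\sum_ic_i\langle p,u_i\rangle\big(s_i+\langle u_i,Gu_i\rangle\big)\\
&\le\|B_*p\|^2+\|p\|\bar s+\Big(\sum_ic_i\langle p,u_i\rangle^2\Big)^{1/2}\Big(\sum_ic_i\|Gu_i\|^2\Big)^{1/2}\\
&\le\|p\|\big(\|B_*p\|+\bar s+\|G\|_F\big).
\end{aligned}
$$

The last line uses $B_*\preceq I$ and $\sum_ic_iu_iu_i^\top\preceq I$. Combining this with (8), again by Cauchy–Schwarz,

$$
\|p\|\le\sqrt{5\omega}+\omega<0.34,\qquad \|p\|+\|G\|_F\le\sqrt{14\omega}+\omega<0.55.\tag{9}
$$

**3. The cut.** Let $\pi$ and $w$ be as in the lemma, and suppose the conclusion fails. Then some $\pi'=(q',B')\in\mathcal P(C\cup\{w\})\subseteq\mathcal P(C)$ has $\omega'\le1/50$, where primes denote the quantities of step 2 for $\pi'$. We have

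$$
\ell_{q'}(w)+\sqrt\tau\,\|B'a(w)\|\le0\le\ell_q(w).
$$

With $u=B_*a(w)/\|B_*a(w)\|$, this gives $\|(I+G')u\|\le\langle p-p',u\rangle$. By (9),

$$
1\le\|p\|+\|p'\|+\|G'\|_F<0.89,
$$

a contradiction. ∎

#### Proof of Lemma 4.2

Translate so that $w_0=0$. Put

$$
q_1=\tfrac13M^{1/2}(y-x),\qquad \lambda(w)=\langle q_1,M^{1/2}w\rangle-\langle g,w\rangle .
$$

The optimality condition for $x=x_C(y)$ says that $x$ maximizes $\lambda$ over $\operatorname{conv}C$. Since $0\in C$ minimizes $\langle g,\cdot\rangle$ over $\mathcal X$, it follows that $0\le\lambda(x)\le h\|q_1\|$. Choose $\pi=(q,B)$ with

$$
q=\Big(q_1,\ -\frac{\lambda(x)+40\eta}h\Big),\qquad B=\sqrt{800\kappa}\ \operatorname{diag}\big(M^{-1/2},\,\|M\|^{-1/2}\big).
$$

For $w\in C$ we have $\ell_q(w)=\lambda(w)-\lambda(x)-40\eta\le-40\eta$. We also have

$$
\tau\|Ba(w)\|^2=800\tau\kappa(\|w\|^2+D^2)\le1600\eta^2 .
$$

Hence $\pi\in\mathcal P(C)$.

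Since $B\preceq I$, the part of $J(\pi)$ that depends on $B$ is at most

$$
-\tau\log\det B=\frac\tau2\Big[\log\det\Big(I+\frac{\hat\Sigma}{\beta\kappa}\Big)+\log\Big(1+\frac{\|\hat\Sigma\|}{\beta\kappa}\Big)\Big]\le\frac{\tau\operatorname{tr}\hat\Sigma}{\beta\kappa}\le\eta .
$$

Since $h^2\ge800\kappa D^2\ge800\eta$,

$$
\tfrac12\|q\|^2\le\tfrac32\|q_1\|^2+\frac{1600\eta^2}{h^2}\le\tfrac32\|q_1\|^2+2\eta .
$$

Finally, $\ell_q(y)=3\|q_1\|^2+\langle g,x-y\rangle-40\eta$. Thus

$$
\Psi_C(y)\ge\Phi(y,\pi)\ge\tfrac32\|q_1\|^2+\langle g,x-y\rangle-43\eta ,
$$

and $\frac32\|q_1\|^2=\frac16\|x-y\|_M^2$. ∎

#### Proof of Lemma 4.3

**1. Each pass is well defined.** The objective defining $\pi(\alpha)$ is strictly concave and jointly continuous in $(\alpha,\pi)$. Since $s\ge\frac12$, its maximizers for $\alpha\in[0,1-s]$ lie in a common sublevel set of $J$. So $\pi(\alpha)$ and $\operatorname{gap}(\alpha)$ are continuous. As $\operatorname{gap}(0)=0$, the bisection ends after finitely many steps.

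**2. One pass.** We follow the quantity $s\Psi_C(y)$. If the pass adds $w$ to $C$, Lemma 4.1 shows that this quantity falls by at least $s\tau/50\ge\tau/100$.

Otherwise $\ell_q\le0$ on all of $\mathcal X$, because $w$ maximizes $\ell_q$ there. Let $y'=(sy+\alpha z)/(s+\alpha)$. At $q'=q$, the function $q'\mapsto-\frac\gamma2\|\nabla\ell_{q'}\|^2$ has the same gradient as

$$
q'\mapsto-\gamma\langle\nabla\ell_q,\nabla\ell_{q'}\rangle=\ell_{q'}(z)-\ell_{q'}(u).
$$

So $\pi(\alpha)$ satisfies the first-order optimality condition on $\mathcal P(C)$ for the concave function

$$
s\,\Phi(y,\cdot)+\alpha\,\Phi(z,\cdot)=(s+\alpha)\Phi(y',\cdot),
$$

and therefore attains $\Psi_C(y')$. For $x\in\mathcal X$, the inequalities $J\ge0$ and $\ell_q(x)\le0$ give

$$
\Phi(z,\pi(\alpha))\le\ell_q(z)-\ell_q(x)=\frac1\gamma\langle u-z,z-x\rangle=:\psi(z).
$$

Consequently,

$$
(s+\alpha)\Psi_C(y')\le s\Psi_C(y)-s\operatorname{gap}(\alpha)+\alpha\psi(z).
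$$

Unless this pass is the last, $s\operatorname{gap}(\alpha)\ge\tau/200$.

**3. Summation.** From here on, $y$ and $C$ denote the inputs. Consider the state $(s',y',C')$ after $j$ passes, none of which is the last. Let $(\alpha_i,z_i)$ be the moves made so far. Then $s'y'=(1-\theta)y+\sum_i\alpha_iz_i$, and step 2 gives

$$
s'\Psi_{C'}(y')+\frac{j\tau}{200}\le(1-\theta)\Psi_C(y)+\sum_i\alpha_i\psi(z_i).\tag{10}
$$

Since $\mathcal X$ is compact, there is a pair $\pi_0$ that lies in $\mathcal P(C')$ for every $C'\subset\mathcal X$. Bounding $\Psi_{C'}$ from below by the affine function $\Phi(\cdot,\pi_0)$ yields

$$
\frac{j\tau}{200}\le(1-\theta)\big(\Psi_C(y)-\Phi(y,\pi_0)\big)+\sum_i\alpha_i\big(\psi(z_i)-\Phi(z_i,\pi_0)\big).
$$

The function $\psi-\Phi(\cdot,\pi_0)$ is a strictly concave quadratic, and $\sum_i\alpha_i\le\theta$. The right side is thus bounded independently of $j$, and the procedure stops.

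After the last pass, (10) holds with $s'=1$ and $j=N-1$. At that point $\sum_i\alpha_i=\theta$ and $\sum_i\alpha_iz_i=\theta z^+$. Concavity gives $\sum_i\alpha_i\psi(z_i)\le\theta\psi(z^+)$, which proves (4). ∎

### A.3 Analysis of IES

#### Proof of Lemma 4.4

In both settings, $d_k$ is conditionally unbiased. For finite sums, observations (b) and (e) bound the left side by

$$
\frac{2\theta\gamma L}S\,V(\tilde y_k,v_k)\le\frac\rho2V(\tilde y_k,v_k)\le(1-\theta)\rho V(\tilde y_k,v_k).
$$

For general expectations, $S\ge\theta Q\ge\gamma(4L+\sigma^2/\eta)$. Observation (d) then bounds the left side by

$$
\frac{\theta\gamma}S\big(4LV(x_\beta,v_k)+2\sigma_*^2\big)\le\theta V(x_\beta,v_k)+2\theta\chi\eta .\qquad∎
$$

#### Proof of Theorem 4.1

Steps 1–4 analyze one stage, conditionally on its starting point $\bar x$. Write $\Delta=\Delta(\bar x)$, and let $\bar x^+$ be the output of the stage.

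**1. Quality of the set-up.** In the general expectation setting with $\nu>r$, let

$$
\zeta=1+\frac{\|\hat\Sigma-\Sigma\|_F}{\beta\kappa}.
$$

In all other cases, let $\zeta=1$. We always have $\kappa\ge L_f$, and $\kappa=L$ when $\nu\le r$. Hence $H\preceq\zeta M/800$ in every case.

When $\zeta$ is random, we have $Q\ge4\nu$ and $\beta^2\kappa^2=R^2L_A^2/\nu^2\ge rL_A^2/\nu$. Therefore

$$
\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\frac{\mathbb E\|A(\xi)^\top A(\xi)\|_F^2}Q\le\frac{rL_A^2}{4\nu}\le\frac{\beta^2\kappa^2}4 .
$$

It follows that $\mathbb E\zeta\le3/2$ and $\mathbb E\zeta^2\le9/4$.

Define

$$
\Gamma=43\eta+3\|g-\nabla F(x_\beta)\|_{M^{-1}}^2 .
$$

By (a) and (b), $\|\nabla F(\bar x)-\nabla F(x_\beta)\|_{M^{-1}}^2\le2\zeta\Delta/800$. Also, $g$ is independent of $\hat\Sigma$, and $M\succeq(800\eta/D^2)I$. So (d) and the choice of $Q$ give

$$
\mathbb E\big[\|g-\nabla F(\bar x)\|_{M^{-1}}^2\,\big|\,\hat\Sigma\big]\le\frac{\Delta+2\chi\eta}{800}.
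$$

For finite sums, the left side is zero. Combining these bounds,

$$
\mathbb E[\Gamma\mid\hat\Sigma]\le43\eta+\frac6{800}\big(2\zeta\Delta+\Delta+2\chi\eta\big)\le44\chi\eta+\frac{\zeta\Delta}{40}.\tag{11}
$$

**2. A nonnegative potential.** Let

$$
W_C(y)=F(y)-F(x_\beta)+\Psi_C(y)+\Gamma .
$$

This function is convex in $y$ and nonincreasing in $C$. Put $x=x_C(y)$. Lemma 4.2 applies by (e). Together with Young's inequality, it gives

$$
\begin{aligned}
W_C(y)&\ge V(y,x_\beta)+\langle\nabla F(x_\beta),x-x_\beta\rangle+\langle g-\nabla F(x_\beta),x-y\rangle+\tfrac16\|x-y\|_M^2+\Gamma-43\eta\\
&\ge V(y,x_\beta)+\langle\nabla F(x_\beta),x-x_\beta\rangle+\tfrac1{12}\|x-y\|_M^2 .
\end{aligned}
$$

The last three terms are all nonnegative. Now $\Delta(x)=V(x,x_\beta)+\langle\nabla F(x_\beta),x-x_\beta\rangle$. Applying (c) with $H'=\zeta M/800$, we obtain

$$
0\le\Delta(x_C(y))\le2\zeta\,W_C(y)\qquad\text{for all }C\text{ and }y.\tag{12}
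$$

**3. The recursion.** Let $N_k$ be the number of lmo calls in iteration $k$, and let $e_k=\nabla F(v_k)-d_k$. Define the nonnegative quantities

$$
Y_k=W_{C_k}(y_k),\qquad \tilde Y_k=W_{C_k}(\tilde y_k),\qquad \hat Y_k=(1-\rho)Y_k+\rho\tilde Y_k,\qquad Z_k=\frac\theta{2\gamma}\|z_k-x_\beta\|^2 .
$$

By Lemma 4.3, $y_{k+1}-v_k=\theta(z_{k+1}-z_k)$ and

$$
y_{k+1}=(1-\theta)\big[(1-\rho)y_k+\rho\tilde y_k\big]+\theta x_\beta+\theta(z_{k+1}-x_\beta).
$$

The linearization of $F$ at $v_k$ takes the value $F(x)-V(x,v_k)$ at a point $x$. Smoothness and $V(y_k,v_k)\ge0$ therefore give

$$
\begin{aligned}
F(y_{k+1})\le{}&(1-\theta)\big[(1-\rho)F(y_k)+\rho F(\tilde y_k)\big]+\theta F(x_\beta)-(1-\theta)\rho V(\tilde y_k,v_k)-\theta V(x_\beta,v_k)\\
&+\theta\langle\nabla F(v_k),z_{k+1}-x_\beta\rangle+\frac{L\theta^2}2\|z_{k+1}-z_k\|^2 .
\end{aligned}
$$

Next apply (4) with $u=z_k-\gamma d_k$ and $x=x_\beta$. Convexity of $\Psi_{C_k}$ and the three-point identity give

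$$
\begin{aligned}
\Psi_{C_{k+1}}(y_{k+1})+\frac{\tau(N_k-1)}{200}\le{}&(1-\theta)\big[(1-\rho)\Psi_{C_k}(y_k)+\rho\Psi_{C_k}(\tilde y_k)\big]-\theta\langle d_k,z_{k+1}-x_\beta\rangle\\
&+Z_k-Z_{k+1}-\frac\theta{2\gamma}\|z_{k+1}-z_k\|^2 .
\end{aligned}
$$

Add the two inequalities. Since $\theta\gamma L\le\frac14$, the terms involving $e_k$ and $z_{k+1}-z_k$ sum to at most

$$
\theta\langle e_k,z_{k+1}-x_\beta\rangle-\frac\theta{4\gamma}\|z_{k+1}-z_k\|^2\le\theta\langle e_k,z_k-x_\beta\rangle+\theta\gamma\|e_k\|^2 .
$$

The first term on the right has conditional mean zero. By Lemma 4.4, the two negative $V$ terms absorb the conditional mean of the second, up to $2\theta\chi\eta$. Hence

$$
\mathbb E_k\Big[Y_{k+1}+Z_{k+1}+\frac{\tau(N_k-1)}{200}\Big]\le(1-\theta)\hat Y_k+Z_k+\theta\Gamma+2\theta\chi\eta .
$$

Since $C_{k+1}\supseteq C_k$, we also have

$$
\mathbb E_k\tilde Y_{k+1}\le(1-\rho)\tilde Y_k+\rho Y_k=Y_k+\tilde Y_k-\hat Y_k .
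$$

Thus $U_k:=Y_k+\tilde Y_k+Z_k$ satisfies

$$
\mathbb E_k\Big[U_{k+1}+\frac{\tau(N_k-1)}{200}\Big]+\theta\hat Y_k\le U_k+\theta\Gamma+2\theta\chi\eta .
$$

Because $\bar x\in C_0$, we have $U_0\le2(\Delta+\Gamma)+\eta/2$. Summing over $k$, with $K\theta=48$ and $U_K\ge0$, gives

$$
\mathbb E\Big[\theta\sum_{k<K}\hat Y_k+\frac\tau{200}\sum_{k<K}(N_k-1)\ \Big|\ g,\hat\Sigma\Big]\le2\Delta+50\Gamma+97\chi\eta .
$$

Averaging over $g$ and using (11),

$$
\mathbb E\Big[\theta\sum_{k<K}\hat Y_k+\frac\tau{200}\sum_{k<K}(N_k-1)\ \Big|\ \hat\Sigma\Big]\le\Big(2+\frac54\zeta\Big)\Delta+2300\chi\eta.\tag{13}
$$

**4. Error and cost of a stage.** Both sums in (13) are nonnegative, so the right side bounds each separately. By (12), convexity, and monotonicity in $C$,

$$
\Delta(\bar x^+)\le\frac{2\zeta}K\sum_{k<K}\hat Y_k=\frac\zeta{24}\,\theta\sum_{k<K}\hat Y_k .
$$

The moment bounds on $\zeta$ now yield

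$$
\mathbb E\,\Delta(\bar x^+)\le\frac1{24}\Big(3\Delta+\frac{45}{16}\Delta+3450\chi\eta\Big)\le\frac\Delta4+150\chi\eta.\tag{14}
$$

By (13), (e) and $\tau=\eta/R$, the expected number of lmo calls in the stage is at most

$$
1+K+\frac{200R}\eta\big(4\Delta+2300\chi\eta\big)=O\Big(R\Big(\chi+\frac\Delta\eta\Big)\Big).
$$

**5. All stages.** Let $g$ now be the reference gradient at $x_0$. Smoothness, convexity and the definition of $\bar x_1$ give

$$
\Delta(\bar x_1)\le\langle\nabla F(x_0),\bar x_1-x_\beta\rangle+\frac{\eta_1}2\le D\|\nabla F(x_0)-g\|+\frac{\eta_1}2 .
$$

By (a), (d) and the choice of $Q$, we have $D^2\,\mathbb E\|\nabla F(x_0)-g\|^2\le(\frac12+2\chi)\eta_1^2$. Hence $\mathbb E\,\Delta(\bar x_1)\le3\chi\eta_1$.

Induction using (14) gives $\mathbb E\,\Delta(\bar x_t)\le600\chi\eta_t$ for all $t\le T+1$. The case $t=T+1$ is the claimed error bound.

Stage $t$ therefore makes $O(\chi R_t)$ expected lmo calls, where $R_t$ is its value of $R$. Since $R_{t+1}\ge\sqrt2R_t$, the total is $O(\chi R_T)$.

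For general expectations, a stage uses at most $2Q+KS\le50Q+K=O(Q)$ samples. For finite sums, it uses at most $n+K(2S+\rho n)=O(n+K\sqrt n)$ ifo calls in expectation. Summing the geometric series completes the proof. ∎

#### Proof of Corollary 4.1

For $x\in\mathcal X$, we have $f(x)-f^*+\phi(x)^2/(2\beta)\le\Delta(x)$. Assumption 4.4 and the inequality $\Lambda\phi\le\phi^2/(4\beta)+\beta\Lambda^2$ then give

$$
\phi(x)^2\le4\beta\Delta(x)+4\beta^2\Lambda^2,\qquad |f(x)-f^*|\le\Delta(x)+\Lambda\phi(x).\tag{15}
$$

Theorem 4.1 applies with $\chi=1$ and gives $\mathbb E\,\Delta(x)\le\epsilon/2$. Hence

$$
\mathbb E\,\phi(x)^2\le\frac{\delta^2}2+\frac{\delta^2}{16}\le\delta^2,\qquad \mathbb E|f(x)-f^*|\le\frac\epsilon2+\Lambda\delta\le\epsilon .
$$

Since $\eta_1\ge L_AD^2/\beta\ge4\epsilon$, minimality of $T$ gives $\eta_T>\epsilon/1200$. Therefore

$$
\frac{L_AD^2}{\beta\eta_T}=O\Big(\frac{L_AD^2}{\delta^2}\Big),\qquad \frac{\sigma_*^2D^2}{\eta_T^2}=O\Big(\frac{\sigma_f^2D^2}{\epsilon^2}+\frac{L_AD^2}{\delta^2}\Big),
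$$

where the second bound uses $\Lambda/\epsilon\le1/(2\delta)$. Substituting into Theorem 4.1 gives the oracle counts. ∎

### A.4 Lower Bounds

#### Proof of Theorem 4.2

**1. Linear minimization calls.** We adapt the sparsity argument on the simplex (Jaggi, 2013; Lan, 2013), adding hidden coordinates so that unseen vertices cannot be guessed. Let

$$
k=\min\Big\{m,\Big\lfloor\frac1{4\epsilon^2}\Big\rfloor\Big\},\qquad n=\Big\lfloor\frac1{2\epsilon\sqrt k}\Big\rfloor\ge1,\qquad N=nk .
$$

For $s\in[0,1]^N$, define

$$
\mathcal X_s=\Big\{(x',x'')\in\mathbb R^{2N}:\ x'\ge0,\ \ \sum_ix_i'=1,\ \ x_i''=s_ix_i'\ \text{ for all }i\Big\}.
$$

This is a simplex of diameter at most $2$. Its vertex $w_i$, the one with $x_i'=1$, depends only on $s_i$. Let $x_0=w_1$, and let the lmo return the minimizing vertex of least index.

Split $[N]$ into $n$ blocks of size $k$. For $\xi$ uniform on $[n]$, the constraint requires $x_i'=1/N$ for every $i$ in block $\xi$. We pad it with zero rows to have $m$ rows. The instance is feasible, has $L_A=1$, and satisfies

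$$
\phi(x)^2=\frac1n\sum_{i=1}^N\Big(x_i'-\frac1N\Big)^2 .
$$

Draw $s$ uniformly. Condition on the algorithm's random seed and on the sampled indices, which are independent of $s$. Fix a finite sequence $I=(1,i_1,\dots,i_j)$. On the event that the lmo returns $w_{i_1},\dots,w_{i_j}$ and the algorithm then stops, the output equals a fixed measurable function of $(s_i)_{i\in I}$.

If this output lies in $\mathcal X_s$ and has $x_l'>0$ for some $l\notin I$, then $s_l=x_l''/x_l'$. Thus $s_l$ equals a fixed function of the other coordinates of $s$, an event of probability zero. There are countably many sequences $I$. So, almost surely, $x'$ has at most $1+\#(\mathrm{lmo})$ nonzero coordinates.

Suppose that $\mathbb E\,\#(\mathrm{lmo})\le N/2-1$ for every $s$. Then $x'$ has at least $N/2$ zero coordinates in expectation. Averaging over $s$ as well,

$$
\mathbb E\,\phi(x)^2\ge\frac1{2nN}=\frac1{2n^2k}\ge2\epsilon^2,
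$$

a contradiction. Finally, $N\ge\sqrt k/(4\epsilon)$ and $k\ge\min\{m,1/(8\epsilon^2)\}$, so

$$
\frac N2\ge\frac1{24}\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\}.
$$

**2. Samples.** Take $\mathcal X=[0,1]$, $s\in\{0,1\}$ and $p=9\epsilon^2$. With probability $p$ the sampled constraint is $x=s$, and otherwise it is $0\cdot x=0$. Then $\phi(x)^2=p(x-s)^2$.

With at most $1/(2p)=1/(18\epsilon^2)$ samples, the algorithm sees only trivial constraints with probability at least $1/2$. On that event, its output has the same law for both values of $s$. Since $x^2+(1-x)^2\ge1/2$, the average of $\mathbb E\,\phi(x)^2$ over the two instances is at least $p/8>\epsilon^2$. So the algorithm fails on one of them. ∎
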